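# The optimal exponent for testing complete positivity to small relative accuracy, under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the cost of deciding whether an $n\times n$ matrix is completely positive or has relative Frobenius distance at least $\epsilon$ from the completely positive cone. A subgradient algorithm on a coarse grid, followed by a low-rank correction, solves this problem with $\exp(O(\epsilon^{-1}\sqrt n\log n))$ operations and returns an exactly copositive certificate. Our main result is a matching lower bound. There is an absolute constant $\epsilon_0>0$ such that, under the exponential time hypothesis, the optimal deterministic running time at accuracy $\epsilon=\epsilon_0n^{-a}$ is $\exp(n^{1/2+a+o(1)})$ for every fixed $a\in[0,1/2]$. In particular, it is $\exp(n^{1/2+o(1)})$ at every sufficiently small fixed accuracy. The same bounds hold for testing copositivity. We also prove, without any complexity hypothesis, that Parrilo's semidefinite hierarchy attains these accuracies in the worst case at level $n^{1/2+a+o(1)}$. This is the same exponent as for the polyhedral hierarchy of de Klerk and Pasechnik.

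## 1 Introduction

The completely positive cone is generated by the matrices $xx^\top$ with $x\ge0$, and its dual is the copositive cone. Many nonconvex problems become linear problems over these cones [11]. Testing membership in them and projecting onto them are therefore basic computational tasks [7, 27].

Following Badenbroek and de Klerk [1], Nishijima, Poirion, and Takeda [23] test a matrix $C$ with $\|C\|_F=1$ by solving
$$
\text{minimize }\ \langle C,X\rangle\quad\text{subject to }\ X\text{ copositive},\ \ \|X\|_F\le1. \tag{1.1}
$$
The optimal value is minus the distance from $C$ to the completely positive cone. Their subgradient algorithm detects a distance $\epsilon$ in $O(n^2/\epsilon^2)$ iterations. However, each iteration solves a standard quadratic programming problem to accuracy about $\epsilon/n$. The grid prescribed for that accuracy can have resolution of order $n/\epsilon$, and hence exponentially many points. They leave open how to balance the cost of the test against its power of detection.

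Earlier results do not determine this balance. Dickinson and Gijben [14] proved that weak membership is NP-hard, with a tolerance that shrinks as $n$ grows. The error bounds for polyhedral approximations in [9, 22, 28] concern values on the simplex, and the direct conversion to a Frobenius distance loses a factor $n$. For the related set of separable states, Malavolta [20] gave a randomized polynomial-time test at any fixed Frobenius accuracy. There the normalization is by the trace, which can be $\sqrt n$ times the Frobenius norm.

In this paper, we show that the governing quantity is $\sqrt n/\epsilon$. Table 1 summarizes the results. The upper bounds follow quickly from a known identity for the regular grid [9, 22]. Our main contribution is the lower bounds. They show that, in the stated range, the exponent of the grid cannot be improved by Parrilo's hierarchy or, under the exponential time hypothesis (ETH), by any deterministic algorithm.

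**Table 1.** Worst-case cost of relative accuracy $\epsilon=\epsilon_0n^{-a}$. Here $\epsilon_0$ is an absolute constant, and $a\in[0,1/2]$ and $\eta>0$ are arbitrary but fixed.

| Resource | Sufficient | Not sufficient |
|---|---|---|
| Time to test complete positivity or copositivity | $\exp(O(n^{1/2+a}\log n))$ (Theorem 3.2) | $\exp(O(n^{1/2+a-\eta}))$, under ETH (Theorem 5.6) |
| Level of the hierarchies in [13] and [25] | $O(n^{1/2+a})$ (Lemma 3.1) | $n^{1/2+a-\eta}$, unconditionally (Theorem 5.7) |

The obstacle to a lower bound is the normalization. If $\nu$ labels are encoded in the usual way as a nonnegative vector $x$, then $xx^\top$ has a large component in the all-ones direction. A sparse system of constraints is then visible only at accuracy about $\nu^{-1/2}$. We instead store each label at a random one of $M$ addresses. This improves the accuracy to $\sqrt{M/\nu}$ and raises the order to about $\nu M$, so that $\nu\approx\sqrt n/\epsilon$.

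We must then compare labels stored at different addresses, without listing all pairs of addresses. A quadratic form on an affine plane lets us add or remove one piece of an address at constant cost. A probabilistically checkable proof that is local in the rank metric ensures that a bounded number of such steps suffices.

Several ingredients adapt earlier ideas. Fault-tolerant routing was used to move a proof onto a prescribed graph by Bafna, Minzer, and Vyas [2]. Our graph is related to the subfield directions of Moshkovitz and Raz [21], and our decoding uses the majority argument of Blum, Luby, and Rubinfeld [8]. Hiding a witness from local views goes back to Dwork et al. [16], and Broadbent and Grilo [10] used it to prove hardness of a marginal problem. Forcing a nonnegative vector to encode a single labeling is also central to [3, 19].

Section 2 fixes the notation and states the results that we cite. Section 3 proves the upper bounds. Section 4 constructs the constraint systems, and Section 5 converts them into matrices and proves the lower bounds. Section 6 lists the remaining questions.

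## 2 Preliminaries

Let $\mathcal S^n$ be the space of real symmetric matrices with the trace inner product. The completely positive and copositive cones in it are $\mathcal{CP}^n$ and $\mathcal{COP}^n$. Distances between real matrices are in the Frobenius norm, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. For a closed convex cone $\mathcal K$ with dual $\mathcal K^*$,
$$
\operatorname{dist}(C,\mathcal K)=\max\{-\langle C,X\rangle\mid X\in\mathcal K^*,\ \|X\|_F\le1\}. \tag{2.1}
$$

In the problem $\mathrm{CP}(\epsilon)$, we are given a nonzero rational $C\in\mathcal S^n$ that either belongs to $\mathcal{CP}^n$ or satisfies $\operatorname{dist}(C,\mathcal{CP}^n)\ge\epsilon\|C\|_F$. We must decide which holds. The problem $\mathrm{COP}(\epsilon)$ is defined likewise. Running times omit a factor polynomial in the input length.

The regular grid $\Delta_r^{n-1}$ consists of the points $\delta$ of the standard simplex $\Delta^{n-1}$ for which $r\delta$ is integral. It has at most $n^r$ points. Consider the polynomial
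$$
\Big(\sum_i s_i^2\Big)^r\sum_{i,j}X_{ij}s_i^2s_j^2 . \tag{2.2}
$$
We write $X\in\mathcal P_r^n$ if its coefficients are nonnegative [13], and $X\in\mathcal K_r^n$ if it is a sum of squares [25]. Thus $\mathcal P_r^n\subseteq\mathcal K_r^n\subseteq\mathcal{COP}^n$. By [9], $X\in\mathcal P_r^n$ if and only if $k^\top Xk\ge k^\top\operatorname{diag}(X)$ for all nonnegative integer vectors $k$ with $\mathbf 1^\top k=r+2$.

A *formula* is a conjunction of clauses with at most three literals each. It is *$\gamma$-unsatisfiable* if every assignment violates at least a fraction $\gamma$ of the clauses. ETH asserts that, for some $c'>0$, no deterministic algorithm decides satisfiability of formulas in $N$ variables in time $O(2^{c'N})$.

We use explicit bounded-degree expanders, explicit binary linear codes of polynomial length and relative distance at least $1/4$, and the following results.

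**(F1) Gap formulas [12, 18].** Under ETH, there is $\gamma>0$ with the following property. For no $\eta>0$ can satisfiable formulas with $N$ clauses be distinguished from $\gamma$-unsatisfiable ones in time $\exp(O(N^{1-\eta}))$.

**(F2) Proofs of proximity [6, 15].** There are $\gamma_1>0$ and a polynomial-time map from Boolean circuits to formulas in the input variables and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input differs from every accepted input in at least $1/16$ of its positions, then every extension violates at least a fraction $\gamma_1$ of the clauses.

**(F3) Regularization [24].** Give each occurrence of a variable its own copy, join the copies by equality clauses along an expander, and pad short clauses using fresh variables. The result is *regular*: each clause has three distinct variables, and each variable occurs $O(1)$ times. A $\gamma$-unsatisfiable formula becomes $\Omega(\gamma)$-unsatisfiable.

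We attribute each equality clause to the old clause containing one of its two copies. Then each old clause gives rise to at least one and at most $O(1)$ new clauses. These are satisfied by the copied assignment whenever the old clause is satisfied. New clauses that share a variable come from old clauses that share a variable.

**(F4) Routing [5].** For a finite set $A$, every permutation of $A^m$ is a composition of $2m-1$ permutations, each of which changes only one coordinate. They can be found in time polynomial in $|A|^m$.

**(F5) Pseudo-expectations [17, 26].** There are $\gamma,\gamma_2>0$ such that, for every large $N$, some $\gamma$-unsatisfiable formula with $N$ clauses admits a linear functional $\tilde{\mathbb E}$ on real functions of the assignment, with the following properties. First, $\tilde{\mathbb E}[1]=1$. Second, whenever $\deg g\le\gamma_2N$, we have $\tilde{\mathbb E}[g^2]\ge0$ and $\tilde{\mathbb E}[g\chi]=0$, where $\chi$ is the indicator that any given clause is violated.

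Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. In particular, they do not depend on the parameter $m$ of Sections 4 and 5.

## 3 A subgradient algorithm on a coarse grid

For $X\in\mathcal S^n$, let
$$
R(X)=\tfrac12\big(\operatorname{diag}(X)\mathbf 1^\top+\mathbf 1\operatorname{diag}(X)^\top\big),\qquad\text{so that}\qquad \|R(X)\|_F\le\sqrt n\,\|X\|_F .
$$

**Lemma 3.1.** *Let $X\in\mathcal S^n$.*

1. *If $\delta^\top X\delta\ge-\epsilon'$ for all $\delta\in\Delta_r^{n-1}$, then $(1-\frac1r)X+\frac1rR(X)+\epsilon'\mathbf 1\mathbf 1^\top$ is copositive.*
2. *If $X$ is copositive, then $X+\frac1{r+1}R(X)\in\mathcal P_r^n$.*

*Proof.* Let $\delta\in\Delta^{n-1}$, and let $\hat\delta\in\Delta_r^{n-1}$ be the empirical distribution of $r$ independent samples from $\delta$. As in [22],
$$
\mathbb E[\hat\delta^\top X\hat\delta]=(1-\tfrac1r)\,\delta^\top X\delta+\tfrac1r\,\delta^\top\operatorname{diag}(X).
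$$
Since $\delta^\top\operatorname{diag}(X)=\delta^\top R(X)\delta$, the first claim follows.

For the second, let $X'=X+R(X)/(r+1)$. If $k\ge0$ and $\mathbf 1^\top k=r+2$, then $k^\top X'k-k^\top\operatorname{diag}(X')=k^\top Xk\ge0$. ∎

**Theorem 3.2.** *Let $n\ge2$ and $\epsilon\in(0,1)$.*

1. *For $\|C\|_F=1$, a feasible solution of (1.1) whose value is within $\epsilon$ of the optimum can be computed with $\exp(O(\epsilon^{-1}\sqrt n\log n))$ real operations, including square roots.*
2. *The problems $\mathrm{CP}(\epsilon)$ and $\mathrm{COP}(\epsilon)$ can be solved on a Turing machine in time $\exp(O(\epsilon^{-1}\sqrt n\log n))$.*

*Proof.* Put $r=\lceil8\sqrt n/\epsilon\rceil$ and $\epsilon'=\epsilon/(8n)$, and let $f^*$ be the optimal value of (1.1). Relax (1.1) by requiring $\delta^\top X\delta\ge0$ only on $\Delta_r^{n-1}$. Run [23, Algorithm 1] on the relaxation from the zero matrix, solving each subproblem by enumeration.

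All subgradients and all feasible points have norm at most $1$. Hence, by [23, Theorem 3.4], $\lceil1/\epsilon'^2\rceil$ iterations produce $X_0$ with
$$
\|X_0\|_F\le1,\qquad\langle C,X_0\rangle\le f^*+\epsilon',\qquad\delta^\top X_0\delta\ge-\epsilon'\quad(\delta\in\Delta_r^{n-1}).
$$
Lemma 3.1 gives a copositive $X_1$ with $\|X_1-X_0\|_F\le(1+\sqrt n)/r+n\epsilon'\le3\epsilon/8$. The matrix $X_1/(1+3\epsilon/8)$ is feasible and lies within $3\epsilon/4$ of $X_0$. This proves the first claim.

For the second, Lemma 3.1 with $\epsilon'=0$ shows that every $X$ whose quadratic form is nonnegative on the grid satisfies
$$
\operatorname{dist}(X,\mathcal{COP}^n)\le\frac{\sqrt n}{r-1}\|X\|_F. \tag{3.1}
$$
Since $\sqrt n/(r-1)<\epsilon$, enumeration solves $\mathrm{COP}(\epsilon)$.

Let $\mathcal G\subseteq\mathcal{CP}^n$ be the cone generated by $\delta\delta^\top$ for $\delta\in\Delta_r^{n-1}$. Projection onto $\mathcal{COP}^n$ does not increase norms, so (2.1) and (3.1) give
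$$
0\le\operatorname{dist}(C,\mathcal G)-\operatorname{dist}(C,\mathcal{CP}^n)\le\frac{\sqrt n}{r-1}\|C\|_F .
$$
The number $\operatorname{dist}(C,\mathcal G)^2$ is the value of a convex quadratic program with at most $n^r$ variables. Such a program can be solved exactly in time polynomial in its size [4]. ∎

**Remark 3.3.** Inequality (3.1) also applies to general copositive programming problems. If the cone is replaced by the grid inequalities, then the slack matrix at every feasible point has relative distance at most $\sqrt n/(r-1)$ from $\mathcal{COP}^n$.

## 4 Constraint systems that are local in the rank metric

Fix $\gamma>0$ and an integer $m\ge2$. Let $\mathbb F$ be a field whose order is a power of $16$ and is sufficiently large in terms of $\gamma$ and $m$. Let $D$ be sufficiently large in terms of all of these, and put
$$
K=|\mathbb F|^D,\qquad Y=\mathbb F^{m\times D}.
$$
The *distance* between $y,y'\in Y$ is $\operatorname{rank}(y-y')$. A *random step* is a matrix $uk^\top$, where $u\in\mathbb F^m$ and $k\in\mathbb F^D$ are independent and uniform. Throughout this section, $\Phi$ is a formula with at most $K^{m-1}$ clauses, and all constructions take time polynomial in $|Y|$.

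### 4.1 Placing a formula on a space of matrices

For $f\colon Y\to\mathbb R$, let $A_uf(y)=\mathbb E_k f(y+uk^\top)$. Means, variances, and inner products on $Y$ refer to the uniform distribution.

**Lemma 4.1.** *If $f$ has mean zero, then $\mathbb E_u\langle f,A_uf\rangle\le\langle f,f\rangle/|\mathbb F|$. For any functions $f_u\colon Y\to[0,1]$, the function $\mathbb E_uA_uf_u$ has variance at most $1/|\mathbb F|$.*

*Proof.* The operator $A_u$ is the orthogonal projection onto the span of the additive characters that are trivial on $\{uk^\top\mid k\in\mathbb F^D\}$. For a nontrivial character, the vectors $u$ with this property form a proper subspace of $\mathbb F^m$. This gives the first claim.

For the second, let $f$ be $\mathbb E_uA_uf_u$ minus its mean. By the Cauchy–Schwarz inequality,
$$
\langle f,f\rangle=\mathbb E_u\langle A_uf,f_u\rangle\le\big(\mathbb E_u\langle f,A_uf\rangle\big)^{1/2}\le\big(\langle f,f\rangle/|\mathbb F|\big)^{1/2}.\qquad∎
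$$

The point of the next proposition is that its gap does not deteriorate as $m$ grows.

**Proposition 4.2.** *There is an absolute positive integer $c_0$ for which one can construct a regular formula $\Psi$, and place its clauses at points of $Y$, so that the following hold.*

- *(a) For some $T$ with $c_0T\le K^{c_0}$, each point carries between $T$ and $c_0T$ clauses. Clauses that share a variable are at distance at most $2$.*
- *(b) If $\Phi$ is $\gamma$-unsatisfiable, then $\Psi$ is $(1/c_0)$-unsatisfiable.*
- *(c) Each assignment $\alpha$ of $\Phi$ determines an assignment $\bar\alpha$ of $\Psi$, each bit of which depends on at most $K^3$ bits of $\alpha$. Each clause of $\Psi$ is satisfied by $\bar\alpha$ whenever $\alpha$ satisfies an associated set of at most $K^3$ clauses of $\Phi$.*

*Proof.* **Routing.** Regularize $\Phi$ and take disjoint copies, to obtain a formula $\Phi'$ with between $|Y|/6$ and $|Y|/3$ clauses. Place its variables injectively in $Y$, and do the same for its clauses.

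The variable–clause incidence graph splits into $O(1)$ matchings. Extend each to a permutation of $Y$ and apply (F4). Every incidence then receives a path from the variable to the clause, whose consecutive points differ in at most one row. Every point lies on $O(m)$ paths.

**Tests.** A *table* at $y$ assigns values to all variables that have a path passing within distance $2$ of $y$. It has $O(m|\mathbb F|^{2m}K^2)$ bits. The test $(y,u,k)$ checks that

- the tables at $y$ and $y+uk^\top$ agree on their common variables, and
- the table at $y$ satisfies the clauses placed within distance $1$ of $y$.

We claim that if $\Phi$ is $\gamma$-unsatisfiable, then any tables fail more than $1/100$ of the tests.

Suppose otherwise. Let $f_u(y)$ be the fraction of $k$ for which $(y,u,k)$ fails. With $e_1,\dots,e_m$ the unit vectors of $\mathbb F^m$, define
$$
g_0=\mathbb E_uA_u(\mathbb E_{u'}f_{u'}),\qquad g_i=\mathbb E_uA_uf_{u+e_i}\quad(1\le i\le m).
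$$
Each of these functions has mean at most $0.01$. Call $x\in Y$ *good* if $g_i(x)\le0.02$ for $i=0,\dots,m$. By Lemma 4.1 and Chebyshev's inequality, all but a fraction $10^4(m+1)/|\mathbb F|$ of the points are good.

Let $x$ be a good point on a path of a variable $j$, and let $s,s'$ be independent random steps. The tests that compare $x+s$ and $x+s'$ with $x+s+s'$ each fail with probability $g_0(x)$. All three tables contain $j$. Thus the tables at $x+s$ and $x+s'$ agree on $j$ with probability at least $0.96$. It follows that the table at $x+s$ gives $j$ one particular value, denoted by $\alpha_j(x)$, with probability at least $0.96$.

Let $x$ and $x'=x+e_ik_0^\top$ be consecutive good points on that path. For independent uniform $u,k,k'$, put
$$
y=x+uk^\top,\qquad y'=x'+u(k+k_0)^\top=y+(u+e_i)k_0^\top .
$$
The tests $(y,u+e_i,k')$ and $(y',u+e_i,k'-k_0)$ fail with probabilities $g_i(x)$ and $g_i(x')$. They compare $y$ and $y'$ with the same point, which is within distance $2$ of $x$. With probability at least $1-2(0.02)-2(0.04)>0$, both tests pass and the tables at $y,y'$ give $j$ the values $\alpha_j(x),\alpha_j(x')$. Hence $\alpha_j(x)=\alpha_j(x')$.

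If a clause is placed at a good point $x$, then the table at $x+s$ violates it with probability at most $g_0(x)$. Since $0.02+3(0.04)<1$, the values $\alpha_j(x)$ satisfy the clause.

Now give each variable $j$ placed at a good point $x$ the value $\alpha_j(x)$, and give the other variables arbitrary values. Every clause whose paths contain only good points is satisfied. The remaining clauses form a fraction $O(m^2/|\mathbb F|)$. For large $\mathbb F$, this contradicts the $\Omega(\gamma)$-unsatisfiability of $\Phi'$ and proves the claim.

**Composition.** Pad the tables to a common length, and encode them with a code of relative distance at least $1/4$. For each test, apply (F2) to a circuit that accepts two strings when they encode tables passing the test. Repeat the resulting formulas so that their sizes agree within a factor of $2$, and place the formula for $(y,u,k)$ at $y$. Regularize their conjunction, keeping each new clause at the position of its old clause. The result is $\Psi$.

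Since $D$ is large, each circuit has size $K^{O(1)}$. Before regularization, a code bit for $y$ occurs only in clauses within distance $1$ of $y$, and an auxiliary variable occurs at a single point. This proves (a).

For (b), decode each string to a nearest codeword. If the decoded tables fail a test, then the corresponding pair of strings has relative distance at least $1/16$ from every accepted pair. By the claim and (F2), the conjunction is $(\gamma_1/200)$-unsatisfiable. Now apply (F3).

For (c), fill the tables from $\alpha$. For each test, use the first satisfying values of its auxiliary variables, or zeros if there are none. These values depend on only two tables, and the test involves at most $|\mathbb F|^mK$ clauses. ∎

### 4.2 Making the pairwise distributions independent of the assignment

A *constraint graph* is a loopless multigraph $(V,E)$ with a finite label set $\Sigma_v$ at each vertex and a map $\pi_{e,v}\colon\Sigma_v\to\{0,1\}$ at each end of each edge. A labeling $\sigma$ *satisfies* $e=vw$ if $\pi_{e,v}(\sigma_v)=\pi_{e,w}(\sigma_w)$. Put
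$$
c=c_0+2,\qquad h=m+c,\qquad\nu=|\mathbb F|^{(D-m-1)h}.
$$

**Proposition 4.3.** *There is an absolute integer $d$ for which one can construct a constraint graph on $\nu$ vertices, positions $y_v\in Y$, and distributions $\mu_{vw}$ on $\Sigma_v\times\Sigma_w$ for all $v,w\in V$, so that the following hold.*

- *(a) Degrees and label sets have size at most $d$. Every point of $Y$ carries $\nu/|Y|$ vertices. Adjacent vertices are at distance at most $2$.*
- *(b) There is a set $E_0\subseteq E$ of edges whose maps are identically zero, such that every $f\in\mathbb R^V$ with mean $\bar f$ satisfies*
$$\sum_v(f_v-\bar f)^2\le d\sum_{vw\in E_0}(f_v-f_w)^2.$$
- *(c) The marginals of $\mu_{vw}$ are uniform, $\mu_{wv}$ is its transpose, and $\mu_{vv}$ is diagonal. Every pair in the support of $\mu_{vw}$ satisfies all edges between $v$ and $w$.*
- *(d) If $\Phi$ is $\gamma$-unsatisfiable, then every labeling violates at least $\nu/d$ edges.*
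- *(e) An assignment $\alpha$ of $\Phi$ and an independent random seed determine a labeling $\sigma$. For a fixed seed, each $\sigma_v$ depends on at most $3K^3$ bits of $\alpha$. The pair $(\sigma_v,\sigma_w)$ has distribution $\mu_{vw}$ whenever $\alpha$ satisfies an associated set of at most $2K^3$ clauses.*

*Proof.* For large $D$, the number $\nu/|Y|=K^c|\mathbb F|^{-(m+1)h}$ exceeds $27c_0T$ and is divisible by $2|\mathbb F|^mK$. Replace $\Psi$ by $\lfloor\nu/(27c_0T|Y|)\rfloor$ disjoint copies at the same positions. It now has $\Omega(\nu)$ clauses.

**Vertices.** Over $\mathbb F_2$, write each variable $i$ as a sum $s_{i,1}+s_{i,2}+s_{i,3}$ of three *shares*. For suitable constants $b_l$, a clause on variables $i_1,i_2,i_3$ becomes
$$
\sum_{\tau\in\{1,2,3\}^3}P_\tau=0,\qquad P_\tau=\prod_{l=1}^3(s_{i_l,\tau_l}+b_l).
$$
For this clause, introduce a new variable $\lambda_{\{\tau,\tau'\}}$ on each edge of the complete graph on the $27$ indices, and consider the equations
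$$
\sum_{\tau'\ne\tau}\lambda_{\{\tau,\tau'\}}=P_\tau. \tag{4.1}
$$
On a connected graph, such parity equations are solvable exactly when their right-hand sides sum to zero. Thus (4.1) is solvable exactly when the clause holds.

Create a vertex for each equation, at the position of its clause. Its labels are the $2^{28}$ solutions of that equation in its $29$ variables. Whenever two equations share a variable, join their vertices by an edge whose maps return the value of that variable. Add dummy vertices with a single label until every point carries $\nu/|Y|$ vertices.

Given a labeling, assign each share a value that some label gives it. A clause is satisfied unless labels disagree on a variable of one of its equations. Each violated edge affects $O(1)$ clauses, which proves (d).

**Distributions.** Given $\alpha$, choose uniform shares of $\bar\alpha$. Then choose a uniform solution of (4.1), independently for each satisfied clause. Use fixed labels for the violated clauses.

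Consider one or two vertices whose clauses are satisfied. They involve at most two shares of any variable, so their shares are independent and uniform. Given all shares, every solution of their equations in their $\lambda$-variables extends to the remaining equations of their clauses. Indeed, deleting two vertices leaves the complete graph connected. Their $\lambda$-variables are therefore uniform among these solutions.

This description does not involve $\alpha$, and we take it as the definition of $\mu_{vw}$. Property (e) follows from Proposition 4.2(c). Any two clauses of a regular formula can be satisfied simultaneously, so (c) holds even if $\Phi$ is unsatisfiable.

**Expansion.** Take the multigraph on $Y$ with one edge from $y$ to $y+uk^\top$ for each $(y,u,k)$. Repeat all its edges equally often so that each point has $\nu/|Y|$ edge ends. Identifying these ends with the vertices at that point gives a perfect matching on $V$. Let $E_0$ consist of this matching and a bounded-degree expander on the vertices at each point.

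Let $f'_v$ be the average of $f$ over the vertices at $y_v$. The expanders give $\sum_v(f_v-f'_v)^2=O\big(\sum_{E_0}(f_v-f_w)^2\big)$. By Lemma 4.1,
$$
\sum_v(f'_v-\bar f)^2\le2\sum_{\text{matching}}(f'_v-f'_w)^2\le6\sum_{\text{matching}}(f_v-f_w)^2+6\sum_v(f_v-f'_v)^2 .
$$
This proves (b). Property (a) holds by construction. ∎

## 5 Lower bounds for testing complete positivity

In this section, we convert the graph of Proposition 4.3 into two matrices $C$ and $X$ with a negative inner product. If $\Phi$ is satisfiable, then $C$ is completely positive. If $\Phi$ is $\gamma$-unsatisfiable, then $X$ is copositive.

Choose an integer $D'$ with $1\le D'\le D-m-1$, and put
$$
q=|\mathbb F|^{D'/2},\qquad M=q^{2h}\le\nu .
$$
The number $q$ is a prime power and a perfect square. We also use the absolute constants
$$
t=2c+4,\quad L=3t,\quad c_1=400d^2,\quad c_2=803d^3,\quad\theta=\frac1{8L^2dc_2}.
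$$

### 5.1 A quadratic form on an affine plane

Let $B$ be the incidence matrix between the $q^2$ points (rows) and the $q^2$ nonvertical lines (columns) of the affine plane over $\mathbb F_q$. Each line has $q$ points, and two lines share at most one. For $z\in\mathbb R$ and $u,p\in\mathbb R^{q^2}$, define
$$
\Gamma(z,u,p)=z^2-\|u\|^2+\frac6\theta\left[\Big(z-\frac{\mathbf 1^\top p}q\Big)^2+\frac{\|p-Bu\|^2}q\right].
$$
This form vanishes when $z=1$, $u$ is a standard unit vector, and $p=Bu$.

**Lemma 5.1.** *For $z,u,p\ge0$, we have*
$$
(z-\|u\|)^2\le\Gamma(z,u,p)+\theta z^2 .
$$
*Moreover, the matrix of $\Gamma$ in the coordinates $(z,\sqrt q\,u,p)$ has Frobenius norm $O(1)$.*

*Proof.* For each point $i$, let $g_i=(\sum_{\ell\ni i}u_\ell^2)^{1/2}$. Then $0\le g_i\le\|u\|$, $g\le Bu$, and $\|g\|^2=q\|u\|^2$. Hence
$$
q\|u\|^2\le g^\top Bu\le\|u\|\,\mathbf 1^\top p+\sqrt q\,\|u\|\,\|p-Bu\| .
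$$
It follows that $\xi=\max\{\|u\|-z,0\}$ is at most $|z-\mathbf 1^\top p/q|+\|p-Bu\|/\sqrt q$. Thus $\xi^2$ is at most twice the bracket in the definition of $\Gamma$. The first claim now follows from
$$
(z-\|u\|)^2-(z^2-\|u\|^2)=2\|u\|(\|u\|-z)\le2z\xi+2\xi^2\le\theta z^2+\frac3\theta\xi^2 .
$$

In the stated coordinates, every block of the matrix is a bounded linear combination of
$$
1,\quad \mathbf 1/q,\quad \mathbf 1\mathbf 1^\top/q^2,\quad I/q,\quad B/q^{3/2},\quad B^\top B/q^2
$$
and their transposes. Each of the first five has norm $1$. The matrix $B^\top B$ has diagonal entries $q$ and other entries at most $1$, so the last has norm at most $\sqrt2$. ∎

### 5.2 Construction of the two matrices

**Subspaces.** For subspaces of an $\mathbb F$-vector space, let
$$
\rho(U,U')=2\dim(U+U')-\dim U-\dim U'.
$$
This is the length of a shortest path from $U$ to $U'$ when each step adds or removes one dimension. We work in
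$$
\mathcal W=\mathbb F^{m+D}\oplus\bigoplus_{v\in V}Z_v\oplus\bigoplus_{e\in E}Z_e,\qquad\dim Z_v=c,\quad\dim Z_e=t .
$$
Let $W_v$ be the direct sum of $Z_v$ and the row space of $[\,I_m\ \ y_v\,]$. Then $\dim W_v=h$ and
$$
\rho(W_v,W_w)=2c+2\operatorname{rank}(y_v-y_w)\qquad(v\ne w). \tag{5.1}
$$
For adjacent vertices, this is at most $t$.

Orient each edge $e=vw$ from $v$ to $w$, and choose a path $W_v=U_0,U_1,\dots,U_\ell=W_w$ in three stages:

1. Enlarge $W_v$ to $W_v\oplus Z_e$, one dimension at a time.
2. Follow a shortest path from $W_v$ to $W_w$ inside $W_v+W_w$, keeping the summand $Z_e$.
3. Remove $Z_e$, one dimension at a time.

Then $\ell\le L$, and all dimensions lie between $h$ and $h+2t$. Every space on the path has the form
$$
U^\circ\oplus Z,\qquad U^\circ\subseteq W_v+W_w,\quad Z\subseteq Z_e,\quad\min\{\rho(U^\circ,W_v),\rho(U^\circ,W_w)\}\le\dim Z. \tag{5.2}
$$

**Variables.** Let $\mathcal A(U)$ be the set of linear maps $U\to\mathbb F^{D'}$, which we call *addresses*. It has $q^{2\dim U}$ elements. If $U\subset U'$ has codimension one, then each address on $U$ has $q^2$ extensions to $U'$. We identify these extensions arbitrarily with the lines of Section 5.1.

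There are three kinds of blocks of variables.

1. Each vertex $v$ has a block $z^v$ indexed by $\mathcal A(W_v)\times\Sigma_v$. Its space is $W_v$.
2. Each interior position $j$ on the path of $e$ has a block $z^{e,j}$ indexed by $\mathcal A(U_j)\times\{0,1\}$. Its space is $U_j$.
3. Each step of a path, between spaces $U\subset U'$, has a block consisting of vectors $p_i\in\mathbb R^{q^2}$ for $i\in\mathcal A(U)\times\{0,1\}$. Its space is $U$.

Multiply each block with space $U$ by $q^{(\dim U-h)/2}$, and let $x\in\mathbb R^n$ be the concatenation of the scaled blocks. Then
$$
\nu M\le n=O(\nu Mq^{4t}). \tag{5.3}
$$
The symbols $z^v$, $z^{e,j}$, and $p_i$ continue to denote the unscaled blocks. At the start of the path of $e=vw$, we use the linear forms
$$
z^{e,0}(\omega,b)=\sum_{\sigma\in\Sigma_v:\ \pi_{e,v}(\sigma)=b}z^v(\omega,\sigma).
$$
We define $z^{e,\ell}$ from $z^w$ in the same way.

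**The matrix $X$.** Consider a step between $U\subset U'$, with vectors $z$ at $U$ and $z'$ at $U'$. For $i=(\omega,b)\in\mathcal A(U)\times\{0,1\}$, let $z'_i\in\mathbb R^{q^2}$ collect the entries of $z'$ whose bit is $b$ and whose address extends $\omega$. Let $\Gamma_e$ be the sum of $\Gamma(z_i,z'_i,p_i)$ over all $i$ and all steps on the path of $e$. Define $X\in\mathcal S^n$ by
$$
x^\top Xx=c_1J+2Lc_2\sum_e\Gamma_e-\frac12\sum_v\|z^v\|^2,\qquad J=\frac1\nu\Big(\sum_v\mathbf 1^\top z^v\Big)^2-\sum_v\|z^v\|^2. \tag{5.4}
$$

**The matrix $C$.** For a labeling $\sigma$ and a linear map $\omega\colon\mathcal W\to\mathbb F^{D'}$, define $x(\sigma,\omega)\ge0$ as follows. For $e=vw$, write $b_e=\pi_{e,v}(\sigma_v)$.

- The block $z^v$ is the unit vector at $(\omega|_{W_v},\sigma_v)$.
- The block $z^{e,j}$ is the unit vector at $(\omega|_{U_j},b_e)$.
- At a step $U\subset U'$ of $e$, the vector $p_i$ with $i=(\omega|_U,b_e)$ is the indicator of the line $\omega|_{U'}$. All other $p_i$ vanish.

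The sum of the entries of $x(\sigma,\omega)$ is a positive constant. If $\sigma$ satisfies $e$, then $\Gamma_e$ vanishes at $x(\sigma,\omega)$.

Each coordinate depends on the label of a single vertex, its *owner*, which for a block on a path is the tail of the edge. For coordinates $i,j$ owned by $v,w$, put
$$
C_{ij}=\mathbb E[x_i(\sigma_v,\omega)\,x_j(\sigma_w,\omega)],
$$
where $(\sigma_v,\sigma_w)\sim\mu_{vw}$, and $\omega$ is uniform and independent of the labels.

Both matrices are rational and can be computed in time polynomial in $n$. For $C$, this requires only the probabilities that $\omega$ has prescribed restrictions, which Gaussian elimination provides.

### 5.3 Properties of the matrices

**Lemma 5.2.** *We have $\langle C,X\rangle=-\nu/2$. If $\Phi$ is satisfiable, then $C\in\mathcal{CP}^n$.*

*Proof.* The form $\Gamma_e$ for $e=vw$ involves only coordinates owned by $v$ or $w$. By Proposition 4.3(c), the corresponding principal submatrix of $C$ is an average of outer products of vectors on which $\Gamma_e$ vanishes. Since $\mathbf 1^\top z^v=\|z^v\|^2=1$ for every label and address, the form $J$ contributes $\nu^2/\nu-\nu=0$. The last term of $x^\top Xx$ contributes $-\nu/2$.

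If $\Phi$ is satisfiable, then Proposition 4.3(e) gives one random labeling whose pairwise distributions are all the $\mu_{vw}$. Hence $C=\mathbb E[x(\sigma,\omega)x(\sigma,\omega)^\top]$. ∎

**Lemma 5.3.** *If $\Phi$ is $\gamma$-unsatisfiable, then $X\in\mathcal{COP}^n$.*

*Proof.* Let $x\ge0$. For a vector $z$ indexed by addresses and bits, put $\varphi(z)=(\|z(\cdot,0)\|,\|z(\cdot,1)\|)$. Define
$$
g_v=\|z^v\|,\quad f_v=\Big\|\sum_{\sigma\in\Sigma_v} z^v(\cdot,\sigma)\Big\|,\quad s_v=\mathbf 1^\top z^v,\quad\mathcal E=\sum_e\|\varphi(z^{e,0})-\varphi(z^{e,\ell})\|^2 .
$$
Then $g_v\le f_v\le s_v$. We first prove
$$
\sum_vf_v^2\le c_1J+c_2\mathcal E. \tag{5.5}
$$

This is trivial if all $z^v$ vanish, so we may scale $x$ to make $\bar f=1$. Put $\mathcal V=\sum_v(f_v-1)^2$. An edge $vw\in E_0$ contributes $(f_v-f_w)^2$ to $\mathcal E$, so $\mathcal V\le d\mathcal E$. Let $\bar s$ be the mean of the $s_v$. From $\sum_vf_v^2=\nu+\mathcal V$ and $\bar s^2-1\ge2(\bar s-1)$, we obtain
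$$
J+2\mathcal V\ge\sum_v\big[\,2(s_v-f_v)+(f_v^2-g_v^2)+(f_v-1)^2\,\big].
$$
All terms on the right are nonnegative. Call $v$ *typical* if its bracket is at most $1/400$. At most $400(J+2\mathcal V)$ vertices are not typical.

For typical $v$, we have $s_v\ge f_v\ge0.95$. A largest entry of $z^v$ is at least $g_v^2/s_v$, so the other entries sum to at most
$$
\frac{s_v^2-g_v^2}{s_v}\le2(s_v-f_v)+\frac{f_v^2-g_v^2}{0.95}<0.01 .
$$
Label every vertex by the label of a largest entry of its block. A violated edge between typical vertices contributes at least $(0.94-0.01)^2>1/2$ to $\mathcal E$. Proposition 4.3(d) therefore gives
$$
\nu/d\le2\mathcal E+400d\,(J+2\mathcal V).
$$
Thus $\nu+\mathcal V\le400d^2J+(3d+800d^3)\mathcal E$, which proves (5.5).

Next, fix $e=vw$. Write $\zeta_j=\varphi(z^{e,j})$ and $S=\sum_j\|\zeta_j-\zeta_{j-1}\|^2$. At each step, the reverse triangle inequality and Lemma 5.1 give
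$$
\|\varphi(z)-\varphi(z')\|^2\le\sum_i(z_i-\|z'_i\|)^2\le\sum_i\Gamma(z_i,z'_i,p_i)+\theta\|\varphi(z)\|^2 .
$$
Since $\|\zeta_0\|\le f_v$, we have $\|\zeta_j\|^2\le2f_v^2+2LS$ for every $j$. Summing over the steps yields $S\le\Gamma_e+2\theta Lf_v^2+2\theta L^2S$. As $2\theta L^2\le1/2$,
$$
\|\zeta_0-\zeta_\ell\|^2\le LS\le2L\Gamma_e+4\theta L^2f_v^2 .
$$
Summing over the edges and using the value of $\theta$, we get
$$
c_2\mathcal E\le2Lc_2\sum_e\Gamma_e+\frac12\sum_vf_v^2 .
$$
Together with (5.5), this shows that $c_1J+2Lc_2\sum_e\Gamma_e\ge\frac12\sum_vf_v^2\ge\frac12\sum_vg_v^2$. By (5.4), $x^\top Xx\ge0$. ∎

**Lemma 5.4.** *We have $\|X\|_F=O(\sqrt{\nu M})$ and $\|C\|_F=O(\nu/M)$.*

*Proof.* Consider a step whose smaller space has dimension $h+j$. It has $2Mq^{2j}$ terms $\Gamma(z_i,z'_i,p_i)$. By Lemma 5.1, each has a matrix of norm $O(q^{-j})$ in the coordinates $x$. At an end of a path, $z_i$ is a sum of at most $d$ coordinates, which changes only the constant.

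There are $O(\nu)$ steps, and each coordinate occurs in $O(1)$ terms. Hence the matrix of $\sum_e\Gamma_e$ has squared norm $O(\nu M)$. The other terms of (5.4) have norm $O(M+\sqrt{\nu M})$. Since $M\le\nu$, the first bound follows.

The submatrix of $C$ for two blocks is the Kronecker product of a probability table for the labels and a matrix $\mathbb E[\xi_1(\omega)\xi_2(\omega)^\top]$. Here $\xi_1,\xi_2$ are the scaled blocks with their labels omitted. The table has norm at most $1$. If $\omega'$ is an independent copy of $\omega$, then the second factor has squared norm
$$
\mathbb E\big[\langle\xi_1(\omega),\xi_1(\omega')\rangle\,\langle\xi_2(\omega),\xi_2(\omega')\rangle\big].
$$

Let $\kappa_U$ equal $q^{\dim U-h}$ if $\omega$ and $\omega'$ agree on $U$, and $0$ otherwise. For a $z$-block with space $U$, the inner product above is $\kappa_U$. For a $p$-block at a step $U\subset U'$, it is at most $\kappa_U+\kappa_{U'}$, because distinct lines share at most one point. Moreover, for any two subspaces,
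$$
\mathbb E[\kappa_U\kappa_{U'}]=q^{\dim U+\dim U'-2h-2\dim(U+U')}=q^{-\rho(U,U')}/M .
$$
Therefore $\|C\|_F^2=O\big(M^{-1}\sum q^{-\rho(U,U')}\big)$, where the sum runs over all pairs of positions on the paths.

Pairs on the same path contribute $O(\nu)$ to this sum. For positions on different paths, (5.2) gives
$$
\rho(U,U')=\dim Z+\dim Z'+\rho(U^\circ,U'^\circ)\ge\rho(W_v,W_w)
$$
for an end $v$ of the first edge and an end $w$ of the second. Each pair $(v,w)$ arises $O(1)$ times.

The vertices are evenly distributed over $Y$. By (5.1), for uniform $y\in Y$,
$$
\sum_{v,w}q^{-\rho(W_v,W_w)}\le\nu+\frac{\nu^2}M\,\mathbb E\,q^{2(m-\operatorname{rank}y)} .
$$
A union bound over the possible $i$-dimensional subspaces of the left kernel gives
$$
\Pr[m-\operatorname{rank}y\ge i]\le|\mathbb F|^{i(m-D)}\le(|\mathbb F|q^2)^{-i},
$$
so the expectation is at most $2$. Hence $\|C\|_F^2=O(\nu/M+\nu^2/M^2)=O(\nu^2/M^2)$. ∎

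### 5.4 Consequences for algorithms and hierarchies

**Proposition 5.5.** *There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. Fix $\gamma,\eta>0$ and $a\in[0,1/2]$. From a formula $\Phi$ with a sufficiently large number $N$ of clauses, one can compute in polynomial time nonzero rational matrices $C,X\in\mathcal S^n$ such that*
$$
n\le N^{2/(1+2a)+\eta},\qquad\langle C,X\rangle\le-\epsilon_0n^{-a}\|C\|_F\|X\|_F, \tag{5.6}
$$
*and the following hold.*

- *(a) If $\Phi$ is satisfiable, then $C\in\mathcal{CP}^n$.*
- *(b) If $\Phi$ is $\gamma$-unsatisfiable, then $X\in\mathcal{COP}^n$.*
- *(c) An assignment $\alpha$ and an independent random seed determine a vector $x\ge0$ whose entry sum is a positive constant. For a fixed seed, each $x_i$ depends on at most $N^\eta$ bits of $\alpha$. Moreover, $\mathbb E[x_ix_j]=C_{ij}$ whenever $\alpha$ satisfies an associated set of at most $N^\eta$ clauses.*

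*Proof.* Lemmas 5.2 and 5.4 give an absolute $\epsilon_0$ such that
$$
\langle C,X\rangle\le-\epsilon_0\sqrt{M/\nu}\,\|C\|_F\|X\|_F .
$$
Let $m$ be a large constant, and let $D$ be the least integer with $K^{m-1}\ge N$. Put
$$
\beta=\frac{1-2a}{1+2a},\qquad D'=\max\{1,\lceil\beta(D-m-1)\rceil\}.
$$
Then $\nu^\beta\le M\le|\mathbb F|^h\nu^\beta$. By (5.3), $n\ge\nu^{1+\beta}$, and so
$$
\sqrt{M/\nu}\ge\nu^{-(1-\beta)/2}=\nu^{-a(1+\beta)}\ge n^{-a}.
$$

We also have $\nu\le K^{m+c}$, $q^2\le K$, and $K\le|\mathbb F|N^{1/(m-1)}$. Up to a factor that depends only on $m$ and $\gamma$, (5.3) therefore bounds $n$ by
$$
N^{((1+\beta)(m+c)+2t)/(m-1)} .
$$
The exponent tends to $1+\beta=2/(1+2a)$ as $m\to\infty$. Choosing $m$ large gives (5.6) and $3K^3\le N^\eta$ for all large $N$. Claims (a), (b), and (c) follow from Lemma 5.2, Lemma 5.3, and Proposition 4.3(e), respectively. ∎

We can now prove the main result.

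**Theorem 5.6.** *Assume ETH, and fix $a\in[0,1/2]$ and $\eta\in(0,1/2)$. If $\epsilon\le\epsilon_0n^{-a}$, then no deterministic algorithm solves $\mathrm{CP}(\epsilon)$ or $\mathrm{COP}(\epsilon)$ in time $\exp(O(n^{1/2+a-\eta}))$.*

*Proof.* Take $\gamma$ from (F1), and apply Proposition 5.5 with $\eta/2$. By (2.1) and (5.6), the two cases of (F1) give the following.

- If $\Phi$ is satisfiable, then $C\in\mathcal{CP}^n$ and $\operatorname{dist}(X,\mathcal{COP}^n)\ge\epsilon\|X\|_F$.
- If $\Phi$ is $\gamma$-unsatisfiable, then $X\in\mathcal{COP}^n$ and $\operatorname{dist}(C,\mathcal{CP}^n)\ge\epsilon\|C\|_F$.

An algorithm for either problem thus distinguishes the two cases. Since $n^{1/2+a-\eta}\le N^{1-\eta/2}$, the stated running time would contradict (F1). ∎

To treat the hierarchies, let $r_{\mathcal K}(n,\epsilon)$ be the least $r$ such that $\operatorname{dist}(X,\mathcal K_r^n)<\epsilon\|X\|_F$ for all nonzero $X\in\mathcal{COP}^n$. Define $r_{\mathcal P}(n,\epsilon)$ likewise. The next theorem needs no complexity hypothesis.

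**Theorem 5.7.** *Fix $a\in[0,1/2]$ and $\eta\in(0,1/2)$. For all sufficiently large $n$ and all positive $\epsilon\le\epsilon_0n^{-a}$,*
$$
n^{1/2+a-\eta}<r_{\mathcal K}(n,\epsilon)\le r_{\mathcal P}(n,\epsilon)\le\sqrt n/\epsilon .
$$

*Proof.* The middle inequality follows from $\mathcal P_r^n\subseteq\mathcal K_r^n$. The last follows from Lemma 3.1 with $r=\lfloor\sqrt n/\epsilon\rfloor$.

For the first, put $\eta'=\eta/3$, and let $N$ be the largest integer with $N^{2/(1+2a)+\eta'}\le n$. Apply Proposition 5.5 with $\eta'$ to the formula in (F5). Pad $C$, $X$, and $x$ with zeros to order $n$. Then $X$ is copositive and $\langle C,X\rangle\le-\epsilon\|C\|_F\|X\|_F$.

As a function of $\alpha$, the difference $g=\mathbb E[x_ix_j]-C_{ij}$ has degree at most $2N^{\eta'}$. It vanishes when certain clauses, at most $N^{\eta'}$ in number, are satisfied. If $\chi_1,\chi_2,\dots$ are their violation indicators, then
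$$
g=\sum_l\chi_l\,g\prod_{l'<l}(1-\chi_{l'}).
$$
Each $\chi_l$ is multiplied by a function of degree at most $5N^{\eta'}$, so (F5) gives $\tilde{\mathbb E}[g]=0$. Thus $C=\tilde{\mathbb E}\,\mathbb E[xx^\top]$.

Now let $r\le n^{1/2+a-\eta}$ and $X'\in\mathcal K_r^n$. Fix the seed, and substitute $s_i=\sqrt{x_i}$ into the polynomial (2.2) for $X'$. Each $s_i$ depends on at most $N^{\eta'}$ bits of $\alpha$, and $\sum_is_i^2$ is a positive constant. Hence $x^\top X'x$ is a sum of squares of functions of degree at most
$$
(r+2)N^{\eta'}=O(N^{1-\eta/3}).
$$
For large $n$, this is below $\gamma_2N$. Applying $\tilde{\mathbb E}$ and averaging over the seed gives $\langle C,X'\rangle\ge0$. Therefore
$$
\|C\|_F\|X'-X\|_F\ge\langle C,X'-X\rangle\ge\epsilon\|C\|_F\|X\|_F ,
$$
and so $\operatorname{dist}(X,\mathcal K_r^n)\ge\epsilon\|X\|_F$. ∎

## 6 Conclusion

In this paper, we showed that a regular grid of resolution $O(\sqrt n/\epsilon)$ suffices to test complete positivity and copositivity to relative accuracy $\epsilon$. For $\epsilon=\epsilon_0n^{-a}$ with $0\le a\le1/2$, the resulting exponent $1/2+a$ is optimal among deterministic algorithms under ETH. It is also the exact exponent of the level needed in Parrilo's hierarchy. In this range, the semidefinite hierarchy therefore has no advantage over the polyhedral one in the worst-case exponent.

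Two questions remain. The constant $\epsilon_0$ given by the proof is very small, and we do not determine the exponent at larger fixed accuracies. We also leave open the factor $n^{o(1)}$ between the upper and lower bounds on the level and on the logarithm of the running time.
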